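# LeanVec-OOD converges faster: Exact Frank-Wolfe rates from an exact relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

LeanVec-OOD accelerates similarity search by learning two projections that preserve the inner products between queries and database vectors. They are trained by a block Frank-Wolfe algorithm with step size $(t+1)^{-\alpha}$ on a relaxation of the orthogonality constraints. The best valid guarantee for this algorithm is a Frank-Wolfe gap of order $T^{-1/2}$ after $T$ iterations. In this work, we show that for full-rank data the gap controls the orthogonality error, so that the relaxation is exact. The unchanged algorithm then attains the rate $T^{-2/3}$ with explicit constants that do not depend on the ambient dimension. In fixed dimension, we determine its worst-case rate for every $\alpha$. This rate is $\Theta(T^{-2\min\{\alpha,1-\alpha\}})$ for data with bounded condition number, which is $1/T$ at $\alpha=1/2$, and $\Theta(T^{-\min\{\alpha,2-2\alpha\}})$ for arbitrary data. Lastly, we give a second-order algorithm that reaches gap $\epsilon$ in $O(1/\epsilon)$ operations, with a constant polynomial in the dimension and the condition number.

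## 1 INTRODUCTION

Retrieval systems compare a query with a large collection of embedding vectors, and their speed depends heavily on the length of these vectors. Shortening the vectors is delicate when queries and database follow different distributions, as in text-to-image search. For this setting, Tepper et al. (2023) introduced LeanVec-OOD. Given queries $Q\in\mathbb R^{D\times m}$, database vectors $X\in\mathbb R^{D\times n}$ and a target dimensionality $d<D$, it seeks row-orthonormal matrices $A,B\in\mathbb R^{d\times D}$ that minimize

$$f(A,B)=\|Q^\top A^\top BX-Q^\top X\|_F^2 .$$

They replace the Stiefel manifold $\mathrm{St}(D,d)$ of such matrices by its convex hull $\mathcal C=\{A:\|A\|_{\rm op}\le1\}$ and alternate Frank-Wolfe steps of size $(t+1)^{-\alpha}$ on $A$ and $B$.

Their main theorem states that the Frank-Wolfe gap is $O(T^{-(1-\alpha)})$ for all $\alpha\in(0,1)$. Its proof bounds a sum of squared step sizes by one, which requires $\alpha\ge1/2$, and we show that the statement fails for $\alpha<1/2$. The established rate is therefore $T^{-1/2}$, as in the general theory of non-convex Frank-Wolfe methods (Lacoste-Julien, 2016; Braun et al., 2024).

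We go beyond this rate by exploiting the structure of the loss:

- We bound the orthogonality error by the square root of the gap. In particular, for full-rank data the relaxed and the original problems have the same minimizers.
- For full-rank data, the original algorithm attains the rate $T^{-2/3}$ with explicit constants and the rate $1/T$ in fixed dimension. The latter is faster than $T^{-(1-\alpha)}$ for every $\alpha$. With no assumption on the data, the algorithm attains $T^{-2/3}$ in fixed dimension.
- We prove lower bounds that match the fixed-dimension rates for every $\alpha$.
- We give a second-order algorithm whose total cost is $1/\epsilon$ times a polynomial in $D$ and the condition number.

Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 discusses earlier work and Section 5 concludes. The proofs are in the appendices.

## 2 Faster convergence: orthogonality as a source of acceleration

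**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and set $K_Q=QQ^\top$, $K_X=XX^\top$ and $M=A^\top B$. Rescaling $Q$ or $X$ multiplies the loss and the gaps by a constant without changing the Frank-Wolfe iterates. We thus assume

$$\kappa^{-1}I\preceq K_Q,\,K_X\preceq I,\qquad \kappa\in[1,\infty].$$

The case $\kappa=\infty$ covers arbitrary data. Define

$$G_A=-\tfrac12\partial_Af=BK_X(I-M)^\top K_Q,\qquad G_B=-\tfrac12\partial_Bf=AK_Q(I-M)K_X .$$

The Frank-Wolfe gap of the first block is $g_A=\max_{S\in\mathcal C}2\langle G_A,S-A\rangle$, and $g_B$ is defined likewise. A point is stationary when $g_A=g_B=0$. The problem is symmetric under the exchange $(A,K_Q)\leftrightarrow(B,K_X)$.

On $\mathcal C^2$ we have $\|G_A\|_{\rm op}\le2$, so $g_A\le8d$. Moreover, $f$ varies by at most $5d$, since

$$f=\operatorname{tr}(K_QK_X)-2\operatorname{tr}(K_QMK_X)+\|K_Q^{1/2}MK_X^{1/2}\|^2 .$$

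### 2.1 Controlling orthogonality with the Frank-Wolfe gap

Let $E_A=I-AA^\top$ and $E_B=I-BB^\top$. The gap cannot control these matrices directly, because $(0,0)$ is stationary. We therefore weight each by the opposite block:

$$\sigma_A=\operatorname{tr}(E_ABB^\top)=\|B\|^2-\|M\|^2,\qquad \sigma_B=\operatorname{tr}(E_BAA^\top)=\|A\|^2-\|M\|^2 .$$

Both quantities lie in $[0,d]$.

**Proposition 1.** *If $\kappa<\infty$, every point of $\mathcal C^2$ satisfies $\sigma_A^2\le2d\kappa^3g_A$ and $\sigma_B^2\le2d\kappa^3g_B$.*

**Corollary 1.** *If $\kappa<\infty$, then $AA^\top=BB^\top$ is an orthogonal projector at every stationary point. Every minimizer of $f$ over $\mathcal C^2$ lies in $\mathrm{St}(D,d)^2$.*

Both are proved in Appendix A. They agree with the small relaxation error that Tepper et al. (2023) observed experimentally.

### 2.2 Sharpening the rate of the Frank-Wolfe algorithm

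**Algorithm 1** (Tepper et al., 2023). Choose $\alpha\in(0,1)$ and $A^{(0)},B^{(0)}\in\mathcal C$. For $t=0,1,\dots$, with $\gamma_t=(t+1)^{-\alpha}$:

1. Pick $S\in\arg\max_{S\in\mathcal C}\langle G_A(A^{(t)},B^{(t)}),S\rangle$ and set $A^{(t+1)}=(1-\gamma_t)A^{(t)}+\gamma_tS$.
2. Pick $S\in\arg\max_{S\in\mathcal C}\langle G_B(A^{(t+1)},B^{(t)}),S\rangle$ and set $B^{(t+1)}=(1-\gamma_t)B^{(t)}+\gamma_tS$.

We call each line a *half-step*. A *run* is the sequence produced by any initialization and any choice of maximizers. We measure progress as in the original theorem:

$$g^{(t)}=g_A(A^{(t)},B^{(t)})+g_B(A^{(t+1)},B^{(t)}),\qquad g_T^*=\min_{T/2<t\le T}g^{(t)} .$$

Let

$$r_T=\min\{T^{-\alpha},\ \kappa^3T^{-2\alpha}\}.$$

**Theorem 1.** *For every run and every $T\ge2$,*

$$g_T^*\le256\,d\,\big(T^{-(1-\alpha)}+r_T\big).$$

*In particular, $\alpha=1/3$ gives $g_T^*\le512\,d\kappa^3T^{-2/3}$.*

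**Theorem 2.** *There is a constant $c(D)$, depending only on $D$, such that for every run and every $T\ge2$,*

$$g_T^*\le c(D)\big(T^{-2(1-\alpha)}+r_T\big).$$

*In particular, $\alpha=1/2$ gives $g_T^*\le2c(D)\kappa^3/T$. For arbitrary data, $\alpha=2/3$ gives $g_T^*\le2c(D)T^{-2/3}$.*

The proofs are in Appendix B. The classical analysis charges every step a curvature error of order $\gamma_t^2$. We show that, after adding a multiple of $\|M\|^2$ to the loss, the charge is only of order $\gamma_t^2(\sigma_A+\sigma_B)$. By Proposition 1, it then shrinks with the gap. Theorem 2 also uses the fact that the loss values at nearly stationary points fit in a few short intervals. Its constant $c(D)$ is not explicit and may be very large.

### 2.3 Optimizing the loss with regularized Newton steps

The complexity $1/\epsilon$ can also be reached with polynomial constants. As $(0,0)$ is stationary, a useful guarantee must control more than the gap.

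**Theorem 3.** *Let $\kappa<\infty$, $\epsilon\in(0,1)$ and $A_0,B_0\in\mathcal C$. A deterministic algorithm returns $A,B\in\mathcal C$ with*

$$g_A+g_B\le\epsilon,\qquad f(A,B)\le f(A_0,B_0)+\epsilon,\qquad \operatorname{tr}E_A+\operatorname{tr}E_B\le\sqrt\epsilon$$

*using $\mathrm{poly}(D,\kappa)/\epsilon$ operations. Here, an operation is an exact arithmetic operation, a square root, or a symmetric eigendecomposition of size $\mathrm{poly}(D)$.*

The algorithm and its analysis are in Appendix C. Its steps cost much more than those of Algorithm 1, and we offer it as a complexity result.

## 3 Worst-case results

Each term in Theorem 2 is necessary (see Appendix D for the proof).

**Theorem 4.** *Fix $D\ge d+3$ and $\alpha\in(0,1)$. In each case below there is $c>0$ such that, for all large $T$, some run of Algorithm 1 satisfies the bound.*

1. *For suitable singular $K_Q,K_X$: $g_T^*\ge cT^{-\alpha}$.*
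2. *For $K_Q=K_X=I$ and $\alpha\le1/2$: $g_T^*\ge cT^{-2\alpha}$.*
3. *For any fixed $\kappa>1$ and suitable data depending on $T$: $g_T^*\ge cT^{-2(1-\alpha)}$.*

**Exact rates.** Fix $D\ge d+3$. By Theorems 2 and 4, the supremum of $g_T^*$ over all data and all runs is

$$\Theta\big(T^{-2\min\{\alpha,\,1-\alpha\}}\big)\ \text{ if }1<\kappa<\infty,\qquad \Theta\big(T^{-\min\{\alpha,\,2-2\alpha\}}\big)\ \text{ if }\kappa=\infty .$$

The optimal choices are thus $\alpha=1/2$ and $\alpha=2/3$, respectively. Part 1 of Theorem 4 also disproves the bound $O(T^{-(1-\alpha)})$ for $\alpha<1/2$.

**Comparison with the state of the art.** The table lists the order of the number of iterations needed to reach accuracy $\epsilon$.

| Method | Data | Iterations | Constant in this work |
|---|---|---|---|
| Block Frank-Wolfe (Tepper et al., 2023; Braun et al., 2024) | any | $\epsilon^{-2}$ | |
| Second-order barrier method (Dvurechensky & Staudigl, 2024) | any | $\epsilon^{-3/2}$ | |
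| Algorithm 1, $\alpha=1/3$ | full rank | $\epsilon^{-3/2}$ | $\mathrm{poly}(d,\kappa)$ |
| Algorithm 1, $\alpha=2/3$ | any | $\epsilon^{-3/2}$, tight | depends on $D$ |
| Algorithm 1, $\alpha=1/2$ | full rank | $\epsilon^{-1}$, tight | $2c(D)\kappa^3$ |
| Theorem 3 | full rank | $\epsilon^{-1}$ | $\mathrm{poly}(D,\kappa)$ |

## 4 Related Work

Lacoste-Julien (2016) proved the rate $T^{-1/2}$ for non-convex Frank-Wolfe, and Braun et al. (2024) obtained it for general block updates. LeanVec-Sphering (Tepper et al., 2024) treats the same loss in closed form, but its matrices need not lie in $\mathcal C$.

Faster Frank-Wolfe rates often come from controlling the distance between the iterate and the oracle's answer through the curvature of the feasible set. See Garber & Hazan (2015) and Pokutta (2026) for convex losses, and Rector-Brooks et al. (2019) for non-convex losses on strongly convex sets. Those results do not cover our problem: the loss is non-convex, $\mathcal C$ has flat faces for $d\ge2$, and the gradient can vanish at the optimum. Halbey et al. (2026) use a boundary minimizer with zero gradient to prove a lower bound for line search. Part 2 of Theorem 4 has the same geometry but different dynamics.

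The sparsity of near-critical values goes back to Yomdin (1983), and Lemma 3 is a standard form of it. Josz (2023) used related geometry to obtain the rate $o(1/T)$ for unconstrained gradient descent.

For unconstrained problems, Hinder (2018), building on Carmon et al. (2017), finds a point with gradient norm $\epsilon$ in expected time $\tilde O(\epsilon^{-4/3})$. Lemma 4 is a deterministic variant of his main step. Removing constraints by a smooth lift is also a known device (Levin et al., 2025). In Theorem 3, the improvement from the exponent $4/3$ to $1$ comes from Proposition 1.

## 5 CONCLUSIONS

For full-rank data, near-stationarity bounds the weighted orthogonality error of the LeanVec-OOD projections. This makes the relaxation exact and yields the rates $T^{-2/3}$ and $1/T$ for the algorithm already in use, the latter being optimal among its step sizes. Our rates concern stationarity and do not imply global optimality. It remains open whether Algorithm 1 itself attains $1/T$ with a constant polynomial in $D$, and whether the factor $\kappa^3$ can be reduced.

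## A Proofs of Proposition 1 and Corollary 1

Take a polar decomposition $G_A=\Gamma S$, with $\Gamma\succeq0$ and $S\in\mathrm{St}(D,d)$. Then $S$ maximizes $\langle G_A,\cdot\rangle$ over $\mathcal C$, so

$$g_A=2\operatorname{tr}\big(\Gamma(I-SA^\top)\big)=\|\Gamma^{1/2}(S-A)\|^2+\operatorname{tr}(\Gamma E_A).\tag{1}$$

Also, every matrix $W$ with $D$ rows satisfies

$$\|W\|^2-\|MW\|^2=2\langle W,(I-M)W\rangle-\|(I-M)W\|^2\le2\langle W,(I-M)W\rangle.\tag{2}$$

**Proof of Proposition 1.** Fix $\tau>0$ and, with $\dagger$ the pseudoinverse, let

$$F=BK_X^{1/2},\qquad Z=(FF^\top+\Gamma/\tau)^\dagger F,\qquad H=F^\top Z .$$

The matrix $H$ is symmetric and has rank at most $d$. The range of $F$ lies in that of $FF^\top+\Gamma/\tau$, so

$$F=FH+\Gamma Z/\tau.\tag{3}$$

Multiplying on the left by $Z^\top$ gives

$$0\preceq Z^\top\Gamma Z/\tau=H-H^2\preceq I/4.\tag{4}$$

We bound the two terms of (3) after multiplication by $E_A^{1/2}$. By (1) and (4),

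$$\|E_A^{1/2}\Gamma Z/\tau\|\le\tau^{-1}\|E_A^{1/2}\Gamma^{1/2}\|\,\|\Gamma^{1/2}Z\|_{\rm op}\le\sqrt{g_A/(4\tau)} .$$

For the other term, take $W=K_X^{1/2}H=K_XB^\top Z$. Then $BW=FH$ and, by (3),

$$(I-M)W=K_Q^{-1}G_A^\top Z=\tau K_Q^{-1}S^\top F(I-H).$$

Using $\|BW\|\le\|W\|$ and (2),

$$\|E_A^{1/2}FH\|^2=\|BW\|^2-\|MW\|^2\le2\tau\operatorname{tr}\big((H-H^2)K_X^{1/2}K_Q^{-1}S^\top F\big)\le\tau\kappa d/2 .$$

The last step holds because $H-H^2$ has nuclear norm at most $d/4$ by (4). Hence

$$\|E_A^{1/2}F\|\le\sqrt{\tau\kappa d/2}+\sqrt{g_A/(4\tau)} .$$

Taking the infimum over $\tau$ gives $\|E_A^{1/2}F\|^2\le\sqrt{2d\kappa g_A}$. Finally, $\sigma_A=\|E_A^{1/2}B\|^2\le\kappa\|E_A^{1/2}F\|^2$. The bound on $\sigma_B$ follows by symmetry. ∎

The next lemma escapes from nearly rank-deficient points. The notation $O_*(\cdot)$ hides factors polynomial in $D$ and $\kappa$.

**Lemma 1.** *There is a polynomial $p$ with the following property. Suppose that $\kappa<\infty$, that $g=g_A+g_B\le1/p(D,\kappa)$, and that $AA^\top$ or $BB^\top$ has an eigenvalue below $1/2$. Then $\mathrm{poly}(D)$ operations produce a point of $\mathcal C^2$ with loss at most $f(A,B)-\kappa^{-6}/8$.*

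*Proof.* Assume $g\le1$. By symmetry, let $BB^\top e=\rho e$ with $\|e\|=1$ and $\rho<1/2$. Then

$$\sigma_B\ge(1-\rho)\|A^\top e\|^2,\qquad \sigma_A\ge\rho(1-\|A^\top e\|^2).$$

By Proposition 1, both $\|A^\top e\|$ and $\|B^\top e\|=\sqrt\rho$ are $O_*(g^{1/4})$.

Pick a unit vector $v\in\ker B$ and let $w=K_Xv$. Since $Mv=0$, (2) gives

$$\kappa^{-2}\le\langle v,w\rangle^2\le\|w\|^2-\|Mw\|^2\le2\|(I-M)w\| .$$

Thus $y=K_Q(I-M)K_Xv$ has norm at least $\theta=\kappa^{-3}/2$. With the polar decomposition $G_B=\Gamma_BS_B$, we have $Ay=G_Bv=\Gamma_B(S_B-B)v$. The analogue of (1) gives $\|Ay\|^2\le2g_B$. So $u=y/\|y\|$ satisfies $\|Au\|=O_*(g^{1/2})$.

Set $\tilde A=A+\sqrt\theta\,eu^\top$ and $\tilde B=B+\sqrt\theta\,ev^\top$. Then $\tilde B\tilde B^\top=BB^\top+\theta ee^\top\preceq I$. With $\Pi=I-ee^\top$,

$$\tilde A\tilde A^\top=\Pi AA^\top\Pi+\theta ee^\top+O_*(g^{1/4}),\qquad \tilde A^\top\tilde B=M+\theta uv^\top+O_*(g^{1/4}).$$

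In particular, $\|\tilde A\|_{\rm op}\le1+O_*(g^{1/4})$. Adding $\theta uv^\top$ to $M$ changes the loss by at most $-2\theta\|y\|+\theta^2\le-\theta^2$. Dividing $\tilde A$ by $\max\{1,\|\tilde A\|_{\rm op}\}$ therefore gives a feasible point with loss at most $f(A,B)-\kappa^{-6}/4+O_*(g^{1/4})$. ∎

**Proof of Corollary 1.** At a stationary point, $\sigma_A=\sigma_B=0$. Two positive semidefinite matrices with zero inner product have zero product. Hence $BB^\top=AA^\top BB^\top=AA^\top$, and this matrix is a projector. At a minimizer, Lemma 1 excludes the eigenvalue $0$. ∎

## B Convergence analysis of Algorithm 1

For $t\ge1$, define

$$\lambda_t=\frac{\gamma_t}{1-\gamma_t},\qquad V_t=f(A^{(t)},B^{(t)})+\lambda_t\|A^{(t)\top}B^{(t)}\|^2 .$$

**Lemma 2.** *For $t\ge1$,*

$$V_{t+1}\le V_t-\gamma_t\Big(\tfrac12g^{(t)}-2d\min\{\lambda_t,\kappa^3\lambda_t^2\}\Big).$$

*Proof.* Drop the index $t$ and consider the half-step $A^+=(1-\gamma)A+\gamma S$. Let $u=\|(S-A)^\top B\|^2$. The loss is quadratic in $A$ and $K_Q,K_X\preceq I$, so

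$$f^+\le f-\gamma g_A+\gamma^2u .$$

Since $M^+=(1-\gamma)M+\gamma S^\top B$ and $\|S^\top B\|\le\|B\|$,

$$\|M^+\|^2=(1-\gamma)\|M\|^2+\gamma\|S^\top B\|^2-\gamma(1-\gamma)u\le\|M\|^2+\gamma\sigma_A-\gamma(1-\gamma)u .$$

Adding $\lambda$ times the second inequality to the first cancels $u$:

$$f^++\lambda\|M^+\|^2\le f+\lambda\|M\|^2-\gamma(g_A-\lambda\sigma_A).$$

We always have $\lambda\sigma_A\le d\lambda$. If $\kappa<\infty$, Proposition 1 also gives $\lambda\sigma_A\le g_A/2+d\kappa^3\lambda^2$. Add the corresponding inequality for the second half-step and use $\lambda_{t+1}\le\lambda_t$. ∎

**Proof of Theorem 1.** If $T^\alpha<4$, then $r_T\ge1/16$ and the claim follows from $g^{(t)}\le16d$. Otherwise, for $T/2<t\le T$,

$$\tfrac12T^{-\alpha}\le\gamma_t\le2T^{-\alpha},\qquad\lambda_t\le4T^{-\alpha}\le1 .$$

Lemma 2 then gives

$$V_t-V_{t+1}\ge\gamma_t\big(\tfrac12g^{(t)}-32\,d\,r_T\big).\tag{5}$$

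Sum over $T/2<t\le T$. The left-hand sides add up to at most $6d$, and the step sizes add up to at least $T^{1-\alpha}/4$. Hence $g_T^*\le48dT^{-(1-\alpha)}+64d\,r_T$. ∎

For Theorem 2, we use the Yomdin-Gromov algebraic lemma (Burguet, 2008) in the following form. Let $Y\subseteq[-1,1]^N$ be a compact semialgebraic set of dimension $l$. Then $Y$ is the union of the images of finitely many continuous maps on $[0,1]^l$ that are $C^1$ in the interior, with partial derivatives bounded by one. The number of maps is bounded in terms of $N$ and of the number and degrees of the polynomials describing $Y$, independently of their coefficients.

In the rest of this appendix, $O(\cdot)$ hides constants depending only on $D$. Let $Y_\eta$ be the set of $z\in\mathcal C^2$ such that $\|\nabla f(z)+\nu\|\le\eta$ for some $\nu$ in the normal cone of $\mathcal C^2$ at $z$.

**Lemma 3.** *The set $f(Y_\eta)$ is covered by $O(1)$ intervals of length $O(\eta)$.*

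*Proof.* The set $Y_\eta$ is compact and is defined by a fixed first-order formula with parameters $K_Q,K_X,\eta$. By quantifier elimination, it is described by $O(1)$ polynomials of degree $O(1)$. So $O(1)$ maps as above cover it.

The image of a segment in the open cube is a $C^1$ curve $z(s)$ in $Y_\eta$ of length $O(1)$. If $\nu$ is normal to $\mathcal C^2$ at $z(s_0)$, then $\langle\nu,z(s)\rangle$ is maximal at $s_0$, so $\langle\nu,\dot z(s_0)\rangle=0$. Hence $|\frac{d}{ds}f(z(s))|\le\eta\|\dot z(s)\|$. By continuity, $f$ varies by $O(\eta)$ on the image of each map. ∎

**Proof of Theorem 2.** Write $\epsilon=g_T^*$. We may assume $T^\alpha\ge4$ and $\epsilon\ge128d\,r_T$, since otherwise $\epsilon\le256d\,r_T$. In particular, $T^{-\alpha}\le\sqrt\epsilon$. By (5),

$$V_t-V_{t+1}\ge T^{-\alpha}g^{(t)}/8\qquad(T/2<t\le T).\tag{6}$$

For $j\ge0$, put $\eta=2^j\sqrt\epsilon$. Let $\mathcal T_j$ be the set of $t\in(T/2,T]$ with $\eta^2\le g^{(t)}<4\eta^2$.

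Fix $t\in\mathcal T_j$, and let $G_A,G_B$ be the matrices used in iteration $t$. Let $A'$ and $B'$ be the Euclidean projections of $A^{(t)}+2G_A$ and $B^{(t)}+2G_B$ onto $\mathcal C$. The matrix $A^{(t)}+2G_A-A'$ is normal to $\mathcal C$ at $A'$, so

$$\|A'-A^{(t)}\|^2\le2\langle G_A,A'-A^{(t)}\rangle\le g^{(t)} .$$

The same holds for $B'$. Since $\gamma_t=O(\eta)$, both $G_A$ and $G_B$ were evaluated within $O(\eta)$ of $(A',B')$. The two normal matrices therefore show that $(A',B')\in Y_{O(\eta)}$. Since $\lambda_t=O(\eta)$, we also have $|V_t-f(A',B')|=O(\eta)$.

By Lemma 3, the numbers $V_t$ with $t\in\mathcal T_j$ lie in $O(1)$ intervals of length $O(\eta)$. By (6), any two of them differ by at least $T^{-\alpha}\eta^2/8$. Hence

$$|\mathcal T_j|=O(1+T^\alpha/\eta)=O(T^\alpha/\eta),$$

where we used $\eta^2\le16d$ for nonempty $\mathcal T_j$. Summing over $j$ gives $T/2=O(T^\alpha/\sqrt\epsilon)$, that is, $\epsilon=O(T^{-2(1-\alpha)})$. ∎

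## C Convergence analysis of the second-order algorithm

We begin with an unconstrained step, in the spirit of Hinder (2018, Lemma 4).

**Lemma 4.** *Let $\phi:\mathbb R^N\to\mathbb R$ be smooth, with second and fourth derivatives of norm at most $L\ge1$, and let $\delta\in(0,1/2]$. Using $\mathrm{poly}(N)$ operations and evaluations of $\phi,\nabla\phi,\nabla^2\phi$, we can do one of the following.*

*(a) Find $v$ with $\phi(v)\le\phi(0)-\delta^4/\mathrm{poly}(N)$.*

*(b) After $O(\log(1/\delta))$ further steps of the same cost, find $v$ with*

$$\|v\|\le\delta,\qquad\phi(v)\le\phi(0),\qquad\|\nabla\phi(v)\|\le3L\delta^3,\qquad\nabla^2\phi(v)\succeq-2L\delta^2I .$$

*Proof.* Suppose $\nabla^2\phi(0)$ has a unit eigenvector $e$ with eigenvalue at most $-L\delta^2$. By Taylor's theorem, the average of $\phi(\pm\delta e)$ is at most $\phi(0)-(\frac12-\frac1{24})L\delta^4$, which gives (a).

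Otherwise, $P=\nabla^2\phi(0)+2L\delta^2I\succeq L\delta^2I$. Put $v=\delta^2P^{-1/2}u$, so that $\|v\|\le\delta\|u\|/\sqrt L$, and

$$\psi(u)=\delta^{-4}\big(\phi(v)-\phi(0)+L\delta^2\|v\|^2\big).$$

Then $\psi(0)=0$, $\nabla^2\psi(0)=I$ and $\|\nabla^4\psi\|\le1$.

Evaluate $\psi$ at all points $\pm e_i\pm e_j\pm e_k$, where the $e_i$ are the coordinate vectors and indices may repeat. A value at most $-1$ gives (a), so assume there is none. At these points, the even part of $\psi$ is at most $\frac92+\frac{81}{24}<8$. Its odd part is then below $9$ in absolute value. Thus

$$q(u)=\langle\nabla\psi(0),u\rangle+\tfrac16\nabla^3\psi(0)[u,u,u]$$

satisfies $|q|\le13$ there. The polarization identity

$$\nabla^3\psi(0)[e_i,e_j,e_k]=\tfrac18\sum_{a,b,c\in\{\pm1\}}abc\;q(ae_i+be_j+ce_k)$$

gives $\|\nabla^3\psi(0)\|\le13N^{3/2}$. Consequently, $\|\nabla^2\psi-I\|_{\rm op}\le1/2$ on the ball of radius $r=1/(28N^{3/2})$ around $0$.

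If $\|\nabla\psi(0)\|\ge r/2$, a step of length $r/3$ along $-\nabla\psi(0)$ reaches $\psi\le-r^2/12$, which gives (a). Otherwise, $u\mapsto u-\nabla\psi(u)$ maps the ball into itself and contracts by a factor $1/2$. Its iterates from $0$ do not increase $\psi$, and reach $\|\nabla\psi\|\le\delta/2$ in $O(\log(1/\delta))$ steps. At that point,

$$\nabla\phi(v)=\delta^2P^{1/2}\nabla\psi(u)-2L\delta^2v$$

has norm at most $3L\delta^3$, as $\|P\|_{\rm op}\le3L$. The bound on the Hessian follows from $\nabla^2\psi(u)\succeq0$. ∎

**Proof of Theorem 3.** Let $\delta$ and $s\le1$ be small parameters, fixed below, and set

$$\Phi(A,B)=f(A,B)+s(\|A\|^2+\|B\|^2).$$

Lift $A$ to the row-orthonormal matrix $\hat A=[A,\ A']$, where $A'=[E_A^{1/2},\ 0]\in\mathbb R^{d\times(d+1)}$, and lift $B$ likewise. We regard $\Phi$ as a function of the lifts through their first $D$ columns.

For skew-symmetric $\Omega$, the matrix $\mathrm{Cay}(\Omega)=(I-\Omega)^{-1}(I+\Omega)$ is orthogonal. On pairs $v=(\Omega_1,\Omega_2)$ of skew-symmetric matrices, define

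$$\phi(v)=\Phi\big(\hat A\,\mathrm{Cay}(\Omega_1),\ \hat B\,\mathrm{Cay}(\Omega_2)\big).$$

Since $\|(I-\Omega)^{-1}\|_{\rm op}\le1$, Lemma 4 applies with $N=O(D^2)$ and some $L=\mathrm{poly}(D)$ independent of $s$ and of the base point.

**Algorithm 2.** Starting from $(A_0,B_0)$, repeat:

1. Lift the current point, apply Lemma 4 to $\phi$, and move to the resulting point of $\mathcal C^2$.
2. After outcome (b), stop if $AA^\top,BB^\top\succeq I/2$, and otherwise move to the point given by Lemma 1.

*The gap after outcome (b).* Let $\hat A=[A,A']$ now denote the rotated lift, so that still $A'A'^\top=E_A$. For skew-symmetric $\Omega$ with $\|\Omega\|\le2$, consider the curve $\hat Ae^{t\Omega}$. The inverse of $\mathrm{Cay}$ is $O\mapsto I-2(O+I)^{-1}$, and $\|v\|\le1$. So in the coordinates $v$, this curve has velocity and acceleration bounded by an absolute constant at $t=0$.

Choose $s=c_1L\delta^2$, with $c_1$ a large absolute constant. By (b), the derivatives of $\Phi$ along every such curve satisfy

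$$|\dot\Phi(0)|\le s\delta,\qquad\ddot\Phi(0)\ge-s.\tag{7}$$

Let $\hat G=[G_A-sA,\ 0]$, which is $-\frac12$ times the gradient of $\Phi$ in $\hat A$. Define

$$\Lambda=\tfrac12(\hat G\hat A^\top+\hat A\hat G^\top),\qquad \Xi=\hat A^\top\hat G-\hat G^\top\hat A .$$

As $\dot\Phi(0)=-\langle\Xi,\Omega\rangle$, we have $\|\Xi\|\le s\delta/2$. Hence the residual

$$[R,\ R']=\hat G-\Lambda\hat A=\hat A\Xi\big(I-\tfrac12\hat A^\top\hat A\big)$$

has norm at most $s\delta$.

Since $A'$ has $d+1$ columns, there is a unit vector $w\in\ker\hat A$ whose first $D$ entries vanish. For a unit $e\in\mathbb R^d$, take $\Omega=\hat A^\top ew^\top-we^\top\hat A$. Along this curve, $A$ has velocity $0$ and acceleration $-ee^\top A$. Thus $\ddot\Phi(0)=2e^\top\Lambda e$, and (7) gives $\Lambda_s:=\Lambda+sI\succeq\frac s2I$.

We have $G_A=\Lambda_sA+R$ and $\Lambda A'=-R'$. For every $S\in\mathcal C$,

$$\begin{aligned}2\langle G_A,S-A\rangle&=\operatorname{tr}\big(\Lambda_s[SS^\top-AA^\top-(S-A)(S-A)^\top]\big)+2\langle R,S-A\rangle\\&\le\operatorname{tr}(\Lambda_sE_A)+2\|R\|^2/s .\end{aligned}$$

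Moreover,

$$\operatorname{tr}(\Lambda_sE_A)=s\operatorname{tr}E_A-\langle R',A'\rangle\le2s\operatorname{tr}E_A+\|R'\|^2/(4s).$$

Therefore

$$g_A\le2s\operatorname{tr}E_A+2s\delta^2,\tag{8}$$

and likewise for $B$.

*Cost.* By (8), the gap after outcome (b) is $O_*(\delta^2)$. For $\delta$ below a suitable inverse polynomial in $D$ and $\kappa$, Lemma 1 is therefore applicable whenever it is called. Each call decreases $\Phi$ by at least $\kappa^{-6}/8-2ds\ge\kappa^{-6}/16$. The function $\Phi$ never increases and varies by at most $7d$. So outcome (a) occurs $O_*(\delta^{-4})$ times and outcome (b) occurs $O_*(1)$ times. The total cost is $O_*(\delta^{-4})$.

*Output.* At termination $BB^\top\succeq I/2$, so Proposition 1 gives

$$\operatorname{tr}E_A\le2\sigma_A\le2\sqrt{2d\kappa^3g_A}.$$

Inserting this in (8) yields $g_A=O_*(\delta^4)$, and then $\operatorname{tr}E_A=O_*(\delta^2)$. The same holds for $B$. Since $\Phi$ has not increased,

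$$f(A,B)\le f(A_0,B_0)+s(\operatorname{tr}E_A+\operatorname{tr}E_B)=f(A_0,B_0)+O_*(\delta^4).$$

Taking $\delta^4=\epsilon/\mathrm{poly}(D,\kappa)$ completes the proof. ∎

## D Proof of Theorem 4

It suffices to give examples with $d=1$ and $D\le4$. For larger sizes, replace each data matrix $K$ by $K\oplus I$, and append the diagonal block $[I_{d-1},\ 0]$ to all iterates and maximizers. The gradients vanish on the new block, so this is a run with the same gaps.

### D.1 Singular data

Let $D=2$. Let $Q=q$ and $X=x$ be unit vectors with $\langle q,x\rangle=1/5$. Put $a=Aq$, $b=Bx$ and $w=1/5-ab$, so that $f=w^2$. We use any initialization and the maximizer $\operatorname{sgn}(w)\operatorname{sgn}(b)q^\top$, with $\operatorname{sgn}0=1$. The $A$ half-step is

$$a^+=(1-\gamma)a+\gamma\operatorname{sgn}(w)\operatorname{sgn}(b).$$

With $m_A=|b|-\operatorname{sgn}(w)ab\in[\,|b|(1-|a|),\,2\,]$, we have

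$$w^+=w-\gamma\operatorname{sgn}(w)m_A,\qquad g_A=2|w|m_A.\tag{9}$$

The $B$ half-step is symmetric.

*The sign of $w$ changes infinitely often.* If $w<0$ from some time on, then $ab>0$ and each iteration lowers $|a|$ by at least $\gamma_t$, which is impossible. Suppose $w\ge0$ from some time on. If $a$ and $b$ ever have the same sign, this persists and $ab\to1$, a contradiction. If they never do, then neither sign changes and $a\to\operatorname{sgn}(b)$, again a contradiction.

*Eventually $|w|\le3\gamma_t$.* By (9), $|w|\le2\gamma_t$ right after a sign change, and $|w|$ does not increase between sign changes. So $ab\to1/5$. The signs of $a$ and $b$ are then eventually constant, and by symmetry we take them positive. For two late consecutive half-steps,

$$m_A+m_B\ge a+b-2ab-o(1)\ge2\sqrt{0.2}-0.4-o(1)>0.4 .$$

Sign changes are thus a bounded number of steps apart, which proves the claim.

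*Both variables stay away from $1$.* Fix a small $\mu>0$, and suppose $a\ge1-\mu$ at a late time $t$. We follow $w/\gamma_t$ over the next seven iterations, up to errors $O(\mu)+o(1)$. An $A$ half-step with $w\ge0$ leaves it unchanged. A $B$ half-step adds $-0.8$ if $w\ge0$ and $1.2$ if $w<0$.

Suppose $w\ge0$ at all seven $A$ half-steps. Since $w/\gamma_t\le3$, one of the first four $B$ half-steps has $w<0$, and there $w/\gamma_t$ is approximately $0$. The next three iterations then start from approximately $1.2$, $0.4$ and $-0.4$, a contradiction.

So some $A$ half-step has $w<0$ and lowers $a$ by at least $\gamma_t$. The others raise it by at most $(O(\mu)+o(1))\gamma_t$ in total. Thus $a$ drops by at least $\gamma_t/2$ over the seven iterations. Since $\gamma_t\to0$ and $\sum\gamma_t=\infty$, we get $\limsup a\le1-\mu$. The same argument applies to $b$.

Hence $m_A,m_B\ge\nu$ eventually, for some $\nu>0$. By (9),

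$$g^{(t)}\ge2\nu(|w|+|w^+|)\ge2\nu|w-w^+|\ge2\nu^2\gamma_t .\qquad∎$$

### D.2 Isotropic data

Let $D=2$ and $K_Q=K_X=I$. Identify $A,B$ with complex numbers $a,b$, and put $w=1-a\bar b$. Then $G_A=bw$ and $G_B=a\bar w$. When $abw\ne0$, the maximizer is unique and a half-step gives

$$w^+=(1-\gamma)w+\gamma-\gamma\beta\,w/|w|,\qquad \beta\beta^+=|1-w^+|.\tag{10}$$

Here $\beta$ is the modulus of the block held fixed, and $+$ refers to the next half-step. We exhibit a stable oscillation with $|w|\approx\gamma/2$.

Let $h=\sqrt\gamma$. Since $\alpha\le1/2$, we have $\gamma^+/\gamma=1+O(h^4)$. Define $x,\ell,y$ by

$$w=h^2x(1\pm i\tau),\qquad\tau^2=h^2e^{-\ell}/2,\qquad1-\beta=h^2(x/2+y).$$

From $|1-w|\le\beta\le1$ we get $|y|\le x/2$. Suppose $x=1/2+O(h)$ and $\ell=O(1)$. Then (10) reads $w^+/\gamma=1-k(1\pm i\tau)$, where $k=\beta/\sqrt{1+\tau^2}-(1-\gamma)x$. So $x^+=(1-k)\gamma/\gamma^+$ and $\tau^+=\tau k/(1-k)$. Expanding these and the second identity in (10) gives

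$$\begin{aligned}x^+&=x+h^2\big(y-x/2+e^{-\ell}/4\big)+O(h^4),\\ \ell^+&=\ell+8(x^+-1/2)+O(h^3),\\ y^+&=-y+O(h^2).\end{aligned}$$

To eliminate $y$, set

$$\xi=(x+h^2y/2-1/2)/h,\qquad\zeta=\ell+2h^2y,\qquad U(\zeta)=\zeta+e^{-\zeta}-1 .$$

Uniformly for $(\xi,\zeta)$ in a compact set,

$$\xi^+=\xi-\tfrac h4U'(\zeta)-\tfrac{h^2}2\xi+O(h^3),\qquad\zeta^+=\zeta+8h\xi^++O(h^3).$$

Let $H_0=16\xi^2+U$ and $H=H_0+h\xi(\zeta-4U')$. Up to $O(h^3)$, one half-step changes the two summands of $H$ by

$$h^2\big(-16\xi^2-U'^2+32U''\xi^2\big)\quad\text{and}\quad h^2\big(8\xi^2+U'^2-32U''\xi^2-\zeta U'/4\big).$$

Therefore

$$H^+-H=-h^2\big(8\xi^2+\zeta(1-e^{-\zeta})/4\big)+O(h^3).$$

The bracket is positive away from the origin, and the set $\{H_0\le3\}$ is compact. For small $h$, it follows that the conditions $H_0\le3$ and $H\le2$ persist. Indeed, $H$ decreases if $H_0\ge1$, and $H^+\le1+O(h)$ otherwise. In both cases $H^+\le2$, and $H_0^+=H^++O(h)\le3$.

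It remains to enter this region. Start at $a=b=1$, where the gradients vanish and every point of $\mathcal C$ is a maximizer. Choose $S=1$ until a large fixed time $t_0$. In the $A$ half-step at $t_0$, choose $S=1/2-ih/\sqrt8$. This gives $x=1/2$ and $\ell=0$, so $\xi,\zeta=O(h)$. All later maximizers are unique.

Along this run, $1-|ab|^2=(1+o(1))\gamma_t$. Evaluating $\sigma_A$ and $\sigma_B$ at the two half-steps of iteration $t$,

$$\sigma_A+\sigma_B=|b|^2(1-|a|^2)+|a^+|^2(1-|b|^2)\ge(1-o(1))\gamma_t .$$

Proposition 1 gives $g^{(t)}\ge(\sigma_A^2+\sigma_B^2)/2\ge(1-o(1))\gamma_t^2/4$. ∎

### D.3 Data with a nearly flat direction

We may assume $\kappa<\infty$. Take non-commuting symmetric $2\times2$ matrices $K_1,K_2$ with spectra in $(1/\kappa,1)$, and set

$$K_Q=K_1\oplus K_1,\qquad K_X=K_2\oplus K_2,\qquad J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$

The matrices $K_Q,K_X$ commute with $J$ and have no common eigenvector. Write $a=A^\top$ and $b=B^\top$, and let $z^*=(a^*,b^*)$ be a minimizer. By Corollary 1, $a^*$ and $b^*$ are unit vectors and $f(z^*)<f(0,0)$.

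*The gradients at $z^*$ are nonzero.* By stationarity, $\|G_A\|=\langle G_A,A\rangle=\langle G_B,B\rangle=\|G_B\|$. Call this number $\Gamma_0$. If $\Gamma_0=0$, then $K_Xb^*=(b^{*\top}K_Xb^*)a^*$. Pairing with $b^*$ gives $a^*=b^*$, so this vector is an eigenvector of $K_X$. By symmetry it is one of $K_Q$, a contradiction.

*Tilting the circle of minimizers.* Let $Z(a,b)=(I-ab^\top)K_X(I-ba^\top)$, so that $f=\operatorname{tr}(K_QZ)$. The matrix $Z(z^*)-K_X$ is nonzero, since $f(z^*)<f(0,0)$. It has the form $a^*p^\top+pa^{*\top}$, so it has a simple nonzero eigenvalue. A symmetric matrix commuting with $J$ has eigenspaces of even dimension. Hence the symmetric matrix $P=JZ(z^*)-Z(z^*)J$ is nonzero.

Replace $K_Q$ by $K_Q+\mu P$, which is admissible for small $\mu>0$, and call the new loss $f_\mu$. Rotating $a$ and $b$ by $e^{\psi J}$ conjugates $Z$ by this rotation. Differentiating at $\psi=0$,

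$$\langle\nabla_af_\mu,Ja\rangle+\langle\nabla_bf_\mu,Jb\rangle=\mu\operatorname{tr}\big(P(JZ-ZJ)\big).\tag{11}$$

There is thus a fixed ball $\mathcal U$ around $z^*$ on which, for all small $\mu$, the expression (11) is at least $\mu\|P\|^2/2$ and $\|G_A\|,\|G_B\|\ge\Gamma_0/2$.

*The run from $z^*$ stays in $\mathcal U$.* By (1), in $\mathcal U$ we have $\|S-A\|^2\le2g_A/\Gamma_0$, and likewise for $B$. Fix $t_0$ with $\gamma_{t_0}\le\Gamma_0/4$. From then on, a half-step that starts in $\mathcal U$ with gap $g$ lowers $f_\mu$ by at least $\gamma g/2$ and has length $O(\gamma\sqrt g)$.

Each half-step is smooth in $(a,b,\mu)$ near $(z^*,0)$ and fixes $z^*$ when $\mu=0$. At time $t_0$, the iterate is therefore within $O(\mu)$ of $z^*$, and its loss is within $O(\mu)$ of $\min f_\mu$. Summing over half-steps from $t_0$ through iteration $T$ or the first exit from $\mathcal U$, we get $\sum\gamma g=O(\mu)$. By the Cauchy-Schwarz inequality, the distance travelled is

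$$O\Big(\sum\gamma\sqrt g\Big)=O\big(\sqrt{\mu T^{1-\alpha}}\big).$$

With $\mu=c'T^{-(1-\alpha)}$ and $c'$ small, the run cannot leave $\mathcal U$ by the end of iteration $T$.

*The gap stays large.* Since $\langle a,Ja\rangle=0$,

$$\langle\nabla_af_\mu,Ja\rangle=-2\|G_A\|\langle S^\top-a,Ja\rangle=O(\sqrt{g_A}).$$

The same holds for $b$ at $(A^{(t+1)},B^{(t)})$, which is within $O(\sqrt{g_A})$ of $(A^{(t)},B^{(t)})$. Thus (11) gives $\mu=O(\sqrt{g^{(t)}})$ for all $t\le T$. Hence $g_T^*\ge cT^{-2(1-\alpha)}$. ∎
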